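# Optimal Snakes: Covering a Cube with One Trajectory of a Fixed ODE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the snake model for nonparametric estimation of an ODE $\dot u=f(u)$, the best rate arises when the observed trajectories become $\delta$-dense in $[0,1]^d$ in time of order $\delta^{-(d-1)}$. We ask whether one trajectory of one fixed ODE can do this for all $\delta$ at once. In the plane it cannot: every fixed $f$ needs at least order $1/\delta$ trajectories. For $d\ge3$ it can, even with a polynomial $f$, and for all initial conditions in the cube outside a set of Hausdorff dimension at most $d-1$. Typical trajectories of chaotic systems never can, and proving this requires no mixing assumption. As an application, we find the exact minimax rate over a single-trajectory class that does not depend on the sample size. We also prove the single-trajectory conjecture of Schötz and Siebel.

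## 1 Introduction

**Motivation.** A solution of $\dot u=f(u)$ carries information about $f$ only near the places it visits. If the system cannot be restarted, learning $f$ on a region requires one trajectory to explore all of it, and to do so quickly.

**Model.** The *snake model* of Schötz and Siebel [SS24] and Schötz [Sch26] makes this exploration an assumption. The observed trajectories have total duration $T$, and their tubes of radius $\delta$ cover $Q=[0,1]^d$. Comparing volumes gives $T\gtrsim\delta^{-(d-1)}$. For $\beta$-smooth $f$ and $n$ noisy observations, the squared error rate $n^{-2\beta/(2(\beta+1)+d)}$ arises when $\delta\to0$ and this volume bound is attained up to a constant.

The examples in [SS24] reach that regime either by using more and more trajectories or by changing $f$ with $\delta$. An experimenter who watches one system for longer can do neither. So we ask:

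> Can one trajectory of a fixed smooth ODE cover $Q$ to accuracy $\delta$ in time $O(\delta^{-(d-1)})$, simultaneously for all $\delta$?

Borrowing a term from the study of flat geodesics [BCY23], we call such a trajectory *superdense*.

**Related Work.** The upper bounds for the snake model in [Sch26] are conditional on a covering property. Henneuse [Hen25] works with many random initial conditions. In [SS24, Appendix E], a $\delta$-dependent spiral extends the lower bounds to one trajectory for $d=2$ and $\beta=1$, and the general case is conjectured.

On a torus, badly approximable linear flows have the optimal filling time [BGW98, DF21]. But $\mathbb T^d$ does not embed in $\mathbb R^d$. Smooth ergodic flows exist on compact manifolds of dimension at least three [Ano74], although ergodicity gives no covering rate. Transplanting a flow by slowing it near a singular set is a classical device [Kat79]. The closest instance I know is Artigue's extension of flat geodesic flows to $S^3$ [Art12].

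For chaotic maps with strong mixing properties, cover times are studied in [JT22]. Without mixing, the *law of series* of Downarowicz and Lacroix [DL11] says that visits to typical long cylinders cannot repel each other in a process of positive entropy. Our obstruction for chaotic flows adapts their idea from cylinders to Euclidean neighborhoods.

**Contributions.**

- **For $d\ge3$:** Superdense trajectories exist for polynomial ODEs. On $Q$, such ODEs approximate every smooth field with positive first component (Theorem 3.1).
- **For $d=2$:** Every fixed ODE needs at least $c/\delta$ trajectories, however long they are observed (Theorem 3.5).
- **For chaotic systems:** Under an ergodic measure with a positive Lyapunov exponent, almost no trajectory is superdense (Theorem 3.6).
- **For estimation:** The class of superdense systems has exactly the minimax rate above (Theorem 4.1). The conjecture of [SS24] holds for all $d\ge2$ and $\beta\ge1$ (Theorem 4.3).

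**Overview.** Section 2 defines the model. Section 3 answers the covering question, and Section 4 treats estimation. Appendices A and B prove Theorems 3.1 and 3.6. Appendix C contains the statistical proofs.

## 2 General Model

### 2.1 Model Definition

**Notation 2.1.**

(i) Throughout, $d\ge2$ and $Q=[0,1]^d$. We write $B(z,r)$ for an open Euclidean ball and $\|\cdot\|_p$ for the norm of $L^p(Q)$. Positive constants $c,C$ may change between occurrences.

(ii) $U(f,x,t)$ is the solution of $\dot u=f(u)$, $u(0)=x$, at time $t$.

(iii) Let $\beta\ge1$, and let $\ell$ be the largest integer strictly below $\beta$. The space $C^\beta$ consists of functions with bounded derivatives of orders $0,\dots,\ell$ whose $\ell$-th derivative is $(\beta-\ell)$-Hölder. We denote the Hölder class of [SS24] by $\mathcal F$. We use only that it is a bounded, convex, symmetric neighborhood of $0$ in $C^\beta(\mathbb R^d,\mathbb R^d)$.

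For a curve $u\colon[0,T]\to\mathbb R^d$, the *tube* of [SS24] is
$$\mathcal T(u,\delta)=\{u(t)+v:\ t\in[0,T],\ \dot u(t)\neq0,\ v\perp\dot u(t),\ |v|\le\delta\}.$$
If $\dot u$ never vanishes, the tube contains $z$ whenever $t\mapsto|z-u(t)|$ has an interior local minimum of value at most $\delta$.

**Definition 2.2.** The *cover time* is
$$T_\delta(f,x)=\inf\{T:\ Q\subseteq\mathcal T(U(f,x,\cdot)|_{[0,T]},\delta)\}.$$
The trajectory of $x$ is *superdense* if $\sup_{0<\delta\le1}\delta^{d-1}T_\delta(f,x)<\infty$.

As $T_\delta$ is monotone in $\delta$, it suffices that the upper limit as $\delta\to0$ is finite.

### 2.2 Target: Estimation of the Model Function

We observe $Y_i=U(f,x,t_i)+\varepsilon_i$ for $i=1,\dots,n$, where the $\varepsilon_i$ are independent standard normal vectors. The target is $f$ on $Q$. Set
$$\gamma=2(\beta+1)+d,\qquad r_{n,p}=n^{-1/\gamma}\quad(1\le p<\infty),\qquad r_{n,\infty}=(n^{-1}\log n)^{1/\gamma}.$$

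## 3 Superdense Trajectories

### 3.1 Existence

**Theorem 3.1.** *Let $d\ge3$, $k\in\mathbb N$ and $\eta>0$. Let $g$ be a smooth vector field on $\mathbb R^d$ whose first component is positive on $Q$. There are a polynomial vector field $f$ with $\|f-g\|_{C^k(Q)}\le\eta$, a bounded open invariant set $\Omega\supset Q$, and $A<\infty$ with the following properties.*

*(i) For all $x\in\Omega$ outside a set of Hausdorff dimension at most $d-1$,*
$$\limsup_{\delta\to0}\delta^{d-1}T_\delta(f,x)\le A.$$

*(ii) The flow on $\Omega$ has an ergodic invariant probability measure whose density is bounded away from $0$ and $\infty$.*

*The same conclusions hold for some $f\in C_c^\infty$ with $f=g$ on $Q$.*

**Remark 3.2.**

(i) **Generality.** The field may be constant on $Q$. The efficient covering is then due entirely to the way trajectories return outside $Q$.

(ii) **Smoothness Class.** A cutoff outside $\overline\Omega$ and multiplication by a small constant put $f$ into $\frac12\mathcal F$. Only $A$ changes in (i).

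(iii) **Degree.** The proof uses Weierstrass approximation and gives no explicit bound on the degree.

The full proof is in Appendix A.

*Proof sketch.* Remove three disjoint subtori of codimension two from $\mathbb T^d$. Almost every linear trajectory misses them, and the remainder embeds in $\mathbb R^d$. For $d=3$ it is the complement of the Borromean rings. After slowing the flow in proportion to the distance from the removed set, it extends smoothly to $\mathbb R^d$. The inverse distance is integrable in codimension two, so the slowdown costs only a constant factor in time. Finally, we approximate the angle coordinates by arguments of complex polynomials. This makes the field polynomial while its trajectories remain exactly straight in the new angles. ∎

Exceptional initial conditions cannot be avoided altogether.

**Proposition 3.3.** *If a Lipschitz field has a superdense trajectory, then the trajectory of some $x\in Q$ avoids $\operatorname{int}Q$ at all times $t\ge1$.*

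*Proof.* Otherwise, compactness gives $\tau$ such that every $x\in Q$ visits $\operatorname{int}Q$ at a time in $[1,\tau]$. The compact set $K=U(f,Q,[0,\tau])$ is then forward invariant, and all its points later visit $\operatorname{int}Q$. The superdense trajectory enters $K$ and accumulates on all of $Q$. Its $\omega$-limit set is therefore $K$, so $K$ is invariant in both time directions. Hence $K=U(f,\operatorname{int}Q,\mathbb R)$ is open as well as compact, which is impossible. ∎

### 3.2 Obstruction – Planar

**Lemma 3.4 (Holes).** *Let $D\subset Q$ be a ball, and let $\Gamma$ be a union of $m\ge1$ curves of length at most $L$. There is $c=c(D,L)$ such that $D\setminus\Gamma$ contains at least $cr^{-d}$ disjoint balls of radius $r=cm^{-1/(d-1)}$. Consequently, some $w\in\frac12\mathcal F$ supported in $D\setminus\Gamma$ satisfies $\|w\|_1\ge c'm^{-\beta/(d-1)}$.*

*Proof.* For small $r$, the ball $D$ contains order $r^{-d}$ disjoint balls of radius $r$. The curves meet at most $Cm/r=Cc^{d-1}r^{-d}$ of them, which is less than half if $c$ is small. Place a smooth bump, of height a small multiple of $r^\beta$, in each remaining ball. ∎

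**Theorem 3.5.** *Let $f\colon\mathbb R^2\to\mathbb R^2$ be Lipschitz. There is $c>0$ such that any $m$ complete trajectories leave at least $cm^2$ disjoint discs of radius $c/m$ in $Q$ unvisited.*

*Proof.* If $f=0$ on $Q$, each trajectory meets $Q$ in at most one point, and Lemma 3.4 applies. Otherwise, choose a closed segment $I\subset\operatorname{int}Q$ transversal to $f$.

There is a subsegment $J$ that each trajectory meets in at most one point. Indeed, if $I$ lacks this property, some trajectory has consecutive intersections $a\ne b$ with $I$. Its arc from $a$ to $b$ and the segment $[a,b]$ form a Jordan curve. As in the proof of the Poincaré–Bendixson theorem, every crossing of $J=(a,b)$ enters the same complementary component, and this component is forward invariant. So no trajectory crosses $J$ twice.

Choose a small disc $D$ around the midpoint of $J$ with $D\subset U(f,J,[-1,1])$. Each trajectory meets $D$ only within a single arc $U(f,y,[-1,1])$ with $y\in J$. These arcs have bounded length, so Lemma 3.4 applies. ∎

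In particular, for every planar $f\in\frac12\mathcal F$ and any $m$ initial conditions, another element of $\mathcal F$ produces the same trajectories and has $L^1$-distance at least $cm^{-\beta}$ from $f$.

### 3.3 Obstruction – Chaotic

**Theorem 3.6.** *Let $f$ be Lipschitz and $C^2$, and let $\mu$ be a compactly supported ergodic invariant probability measure. Assume that $\mu$ is singular or has a positive Lyapunov exponent. Fix $A>0$. Let $\mathcal C_\delta$ be the set of $x$ whose trajectory passes within $\delta$ of every point of $Q$ during $[0,A\delta^{1-d}]$. Then*
$$\lim_{\delta\to0}\mu(\mathcal C_\delta)=0.$$
*In particular, $\mu$-almost no trajectory is superdense.*

**Remark 3.7.**

(i) **Entropy.** By Ruelle's inequality, the theorem applies whenever $\mu$ has positive entropy. So the measures in Theorem 3.1 have zero entropy.

(ii) **Scope.** Zero exponents are allowed, and no decay of correlations is assumed. The theorem makes no claim about exceptional trajectories.

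The full proof is in Appendix B.

*Proof sketch.* Line up $K$ cells of size comparable to $\delta$ along an unstable direction. Moving a point from one cell to another barely changes its distant past. Hence successive visits choose among the cells almost independently. Collecting all cells then takes about $K\log K$ visits, whereas time $A\delta^{1-d}$ provides only $O(K)$. ∎

## 4 Single Trajectory

### 4.1 Minimax Rate

Define
$$\Theta^*(A)=\{(f,x)\in\mathcal F\times\mathbb R^d:\ T_\delta(f,x)<A\delta^{1-d}\text{ for all }\delta\in(0,1]\}.$$
This class involves neither $n$ nor $\delta$. It is empty for $d=2$ by Theorem 3.5.

**Theorem 4.1.** *Let $d\ge3$, $\beta\ge1$ and $p\in[1,\infty]$. For all sufficiently large $A$, the class $\Theta^*(A)$ is nonempty and, as $n\to\infty$,*
$$\inf_{t_1,\dots,t_n}\ \inf_{\hat f}\ \sup_{(f,x)\in\Theta^*(A)}\mathbf E\|\hat f-f\|_p^2\ \asymp\ r_{n,p}^{2\beta}.$$

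**Remark 4.2.**

(i) **Design.** The upper bound uses equidistant times and does not require knowledge of $x$. It follows the two-step strategy of [Sch26], with a minimum distance fit as the second step.

(ii) **Comparison to Stubble.** The lower bound also holds if each observation comes from its own trajectory with a prescribed initial condition. On this class, restarting the system does not improve the rate.

### 4.2 Combined Lower Bounds

Let $\Theta^1(\delta,T)$ be the set of $(f,x)\in\mathcal F\times\mathbb R^d$ whose tube of radius $\delta$ over $[0,T]$ covers $Q$. It is contained in the snake class of [SS24] with one trajectory. As there, we impose the following condition.

**CoverTime.** Each interval $[a,b]\subseteq[0,T]$ contains at most $\max(1,C_{\mathsf{cvrtm}}(b-a)n/T)$ of the observation times $t_i\in[0,T]$.

**Theorem 4.3.** *Let $d\ge2$, $\beta\ge1$ and $p\in[1,\infty]$, and assume CoverTime. Put $N=\delta^{1-d}n/T$. There is $C$, independent of $n,\delta,T$, such that $\delta\le C^{-1}$, $T\ge C\delta^{1-d}$ and $N\ge C$ imply*
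$$C\inf_{\hat f}\sup_{(f,x)\in\Theta^1(\delta,T)}\mathbf E\|\hat f-f\|_p^2\ \ge\ \delta^{2\beta}+r_{N,p}^{2\beta}.$$
*The same bound, with $r_{N,1}$, holds for the squared error at each $x_0\in Q$.*

These are the combined lower bounds of [SS24, Section 4.4] for one trajectory, as conjectured there. Both theorems are proved in Appendix C.

## A Proof of Theorem 3.1

### A.1 Linear Flows

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $\omega^{(q)}=(1,2^{1/q},\dots,2^{(q-1)/q})$. Write $\omega=\omega^{(d)}$. For $d\ge3$, define three disjoint subtori of $\mathbb T^d$ by
$$Z_1=\{\theta_2=0,\theta_3=\pi\},\qquad Z_2=\{\theta_3=0,\theta_1=\pi\},\qquad Z_3=\{\theta_1=0,\theta_2=\pi\}.$$
Let $Z$ be their union and $\rho(\theta)=\operatorname{dist}(\theta,Z)$. Parts (i) and (ii) of the next lemma are classical; see [BGW98].

**Lemma A.1.**

*(i) $|a\cdot\omega^{(q)}|\ge c|a|^{1-q}$ for all $a\in\mathbb Z^q\setminus\{0\}$.*

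*(ii) For $\delta\le1$, every segment $\theta+[0,C\delta^{1-q}]\,\omega^{(q)}$ is $\delta$-dense in $\mathbb T^q$.*

*(iii) For all $\theta\in\mathbb T^d$ outside a set of Hausdorff dimension at most $d-1$, the ray $\theta+[0,\infty)\omega$ avoids $Z$ and*
$$\limsup_{S\to\infty}\frac1S\int_0^S\frac{ds}{\rho(\theta+s\omega)}\le C.$$

*Proof.* (i) The number $a\cdot\omega^{(q)}$ is a nonzero algebraic integer in $\mathbb Q(2^{1/q})$. Its norm has modulus at least $1$, and its other $q-1$ conjugates are $O(|a|)$.

(ii) Let $\phi$ and $\chi$ be smooth probability densities supported in the unit ball of $\mathbb R^q$ and in $[0,1]$, respectively. By Poisson summation, $\phi_\delta(\theta)=\sum_a\hat\phi(\delta a)e^{\mathrm ia\cdot\theta}$ is supported within $\delta$ of $0$. For any $z\in\mathbb T^q$,
$$\int\chi(s)\,\phi_\delta(\theta-z+Ss\,\omega^{(q)})\,ds\ \ge\ 1-CS^{-2}\sum_{a\ne0}\frac{|\hat\phi(\delta a)|}{|a\cdot\omega^{(q)}|^2}.$$
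By (i), the numbers $a\cdot\omega^{(q)}$ with $|a|\le K$ are $cK^{1-q}$-separated. Hence
$$\sum_{0<|a|\le K}|a\cdot\omega^{(q)}|^{-2}\le CK^{2q-2}.$$
Summing over $K=2^j/\delta$ and using the rapid decay of $\hat\phi$ bounds the integral below by $1-CS^{-2}\delta^{2-2q}$. This is positive when $S$ is a large multiple of $\delta^{1-q}$.

(iii) Let $\epsilon\le1$. Suppose that $\theta+s\omega$ and $\theta+s'\omega$ are both within $\epsilon$ of $Z_1$. Then there are integers $a_2,a_3$ with
$$|(s-s')\omega_i-2\pi a_i|\le2\epsilon\qquad(i=2,3).$$
Thus $|a_2\omega_3-a_3\omega_2|\le C\epsilon$. If $a_2=a_3=0$, then $|s-s'|\le2\epsilon$. Otherwise (i) gives $|s-s'|\ge c\epsilon^{-1/(d-1)}$. The same applies to $Z_2$ and $Z_3$, so
$$\bigl|\{s\in[0,S]:\rho(\theta+s\omega)\le\epsilon\}\bigr|\le C\epsilon\bigl(1+S\epsilon^{1/(d-1)}\bigr).$$
Let $\epsilon_S$ be the minimum of $\rho(\theta+s\omega)$ over $[0,S]$. Integration against $\epsilon^{-2}d\epsilon$ gives
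$$\int_0^S\frac{ds}{\rho(\theta+s\omega)}\le CS+C\log^+\frac1{\epsilon_S}.$$

Let $E_j$ be the $e^{-j}$-neighborhood of $Z-[j,j+1]\omega$. It is covered by $Ce^{(d-1)j}$ balls of radius $e^{-j}$. So $\limsup_jE_j$ has Hausdorff dimension at most $d-1$, as does $Z-[0,\infty)\omega$. Outside these two sets, $\epsilon_S\ge e^{-S}$ for all large $S$. ∎

### A.2 Unfoldings

Near $Z_1$, the pair $(\tan\theta_2,\tan\theta_3)$ gives coordinates normal to $Z_1$. Replace it by polar coordinates, allowing radius zero, and do the same cyclically at $Z_2$ and $Z_3$. The result is a compact connected manifold $M$ with three boundary components, together with a smooth map $\kappa\colon M\to\mathbb T^d$. This map sends $\operatorname{int}M$ diffeomorphically onto $\mathbb T^d\setminus Z$. Its Jacobian is comparable to $\rho\circ\kappa$.

**Definition A.2.** An *unfolding* is a pair $(W,\Phi)$, where $W\subset\mathbb R^d$ is a compact domain with smooth boundary and $\Phi=\kappa\circ\Psi$ for a diffeomorphism $\Psi\colon W\to M$.

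We use the following stability property.

**(S)** *A smooth map $\tilde\Psi\colon W\to M$ that is sufficiently $C^1$-close to $\Psi$ and sends $\partial W$ into $\partial M$ is a diffeomorphism.*

Indeed, embeddings of a compact manifold form a $C^1$-open set. The image of $\operatorname{int}W$ is open and closed in the connected set $\operatorname{int}M$, so $\tilde\Psi$ is onto.

For an unfolding, set $V_\Phi=\pm\operatorname{adj}(D\Phi)\,\omega$. Here $\operatorname{adj}$ denotes the adjugate, and the sign is that of $\det D\Phi$ on $\operatorname{int}W$. This field is smooth up to the boundary, and
$$D\Phi\,V_\Phi=|\det D\Phi|\,\omega,\qquad|\det D\Phi|\asymp\rho\circ\Phi.\tag{1}$$

**Lemma A.3.** *Let $(W,\Phi)$ be an unfolding with $Q\subset\Omega=\operatorname{int}W$. Let $f=hV_\Phi$ on $W$, where $h$ is smooth and positive on $W$. Then $\Omega$ is invariant, and conclusions (i) and (ii) of Theorem 3.1 hold.*

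*Proof.* By (1), $\Phi$ transforms the equation on $\Omega$ into $\dot\theta=\lambda(\theta)\omega$ on $\mathbb T^d\setminus Z$, with $\lambda\asymp\rho$. The solution starting at $\theta$ reaches $\theta+S\omega$ at time
$$t(S)=\int_0^S\frac{ds}{\lambda(\theta+s\omega)}.$$
As $\rho$ is bounded and Lipschitz, this integral diverges as $|S|\to\infty$ and also when the line reaches $Z$. So $\Omega$ is invariant.

For small $\delta$ and all $z\in Q$, the set $\Phi(B(z,\delta))$ contains the ball of radius $c\delta$ around $\Phi(z)$. By Lemma A.1(ii), each parameter interval of length $S=C\delta^{1-d}$ therefore gives an arc passing within $\delta$ of every point of $Q$.

Fix $z\in Q$. The arc over $[S,2S]$ passes within $\delta$ of $z$. The arcs over $[0,S]$ and $[2S,3S]$ contain points at distance at least $\frac12-\delta$ from $z$. So the distance to $z$ has an interior local minimum of value at most $\delta$. Hence $T_\delta\le t(3S)$, and Lemma A.1(iii) gives conclusion (i).

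The measure $d\theta/\lambda$ is invariant under the time-changed flow. It is ergodic because, up to null sets, this flow has the same trajectories as the linear flow. Its pullback has density $|\det D\Phi|/(\lambda\circ\Phi)=1/h$, which gives (ii). ∎

**Lemma A.4.** *There is an unfolding with $Q\subset\operatorname{int}W$ such that $g=hV_\Phi$ near $Q$, for a smooth positive function $h$ on $\mathbb R^d$.*

*Proof.* **(a) Embedding.** For $d=3$, the manifold $M$ is the exterior in $\mathbb T^3$ of three disjoint circles parallel to the three axes. It is classical that this is homeomorphic to the exterior of the Borromean rings in $S^3$. See [HP22, Lemma 2.4 and Proposition 2.6], whose three circles are a translate of ours. Homeomorphic smooth 3-manifolds are diffeomorphic, so $M$ embeds smoothly in $\mathbb R^3$.

For larger $d$, the manifold $M$ is the product of this exterior with $\mathbb T^{d-3}$. If a compact domain lies in $\{x_1>0\}\subset\mathbb R^q$, then
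$$(x,\alpha)\mapsto(x_1\cos\alpha,\ x_1\sin\alpha,\ x_2,\dots,x_q)\tag{2}$$
embeds its product with $\mathbb T$ in $\mathbb R^{q+1}$. So an unfolding $(W_0,\Phi_0)$ exists in every dimension $d\ge3$.

**(b) Straightening.** Assume $0\in\operatorname{int}W_0$. Using a cutoff at a small scale, replace $\Phi_0$ near $0$ by its affine Taylor approximation. This is a $C^1$-small change, so (S) applies. Now precompose with a linear map and a dilation. For any prescribed $R$, we can arrange that $B(0,R)\subset\operatorname{int}W_0$ and that $\partial_1\Phi_0$ is a positive multiple of $\omega$ on $B(0,R)$.

**(c) Matching $g$.** Choose a smooth field $\bar g$ with first component $1$ that equals $g/g_1$ near $Q$ and equals $e_1$ outside a compact set. Then $H(s,y)=U(\bar g,(0,y),s)$ is a diffeomorphism of $\mathbb R^d$ with $\partial_1H=\bar g\circ H$.

Choose $R$ with $H^{-1}(Q)\subset B(0,R)$, and set $(W,\Phi)=(H(W_0),\Phi_0\circ H^{-1})$. Near $Q$, both $D\Phi\,g$ and $D\Phi\,V_\Phi$ are positive multiples of $\omega$. Extend their ratio to a positive smooth function $h$. ∎

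Extending $hV_\Phi$ from $W$ to a field in $C_c^\infty$ proves the last sentence of Theorem 3.1.

### A.3 Polynomial Model Functions

Start from the unfolding of Lemma A.4, with boundary components $B_j=\Phi^{-1}(Z_j)$.

**(a) Algebraic boundary.** For each $j$, choose a smooth function that equals the inward signed distance $s$ near $B_j$ and is positive on $W\setminus B_j$. Approximate it by a polynomial $p_j$, in $C^1$ on a neighborhood of $W$.

In a fixed small tubular neighborhood of $B_j$, with coordinates $(y,s)$, we then have $\partial_sp_j>0$. The zero set of $p_j$ there is a smooth graph $s=\sigma_j(y)$ with $\sigma_j$ uniformly small. Let $\chi$ be a fixed cutoff equal to $1$ near $0$. The maps $(y,s)\mapsto(y,s+\chi(s)\sigma_j(y))$ define a diffeomorphism of $\mathbb R^d$ that is the identity near $Q$. After transporting the unfolding by it, we may assume
$$p_j=0\text{ and }\nabla p_j\ne0\text{ on }B_j,\qquad p_j>0\text{ on }W\setminus B_j.$$

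**(b) Algebraic angles.** Set $m_1=p_2p_3$, $m_2=p_3p_1$, $m_3=p_1p_2$, and $m_i=1$ for $i>3$. For distinct $i,j\le3$, the function $\sin\Phi_i$ vanishes on $B_j$. Hadamard's lemma gives
$$e^{\mathrm i\Phi_i}=a_i+\mathrm i\,m_ib_i\qquad\text{with real }a_i,b_i\in C^\infty(W).$$
Approximate $a_i,b_i$ in $C^{k+1}(W)$ by real polynomials $\tilde a_i,\tilde b_i$, and put
$$F_i=\tilde a_i+\mathrm i\,m_i\tilde b_i,\qquad\tilde\Phi_i=\arg F_i.$$
For good approximations, the $F_i$ have no zeros on $W$, and $\tilde\Phi$ is $C^{k+1}$-close to $\Phi$.

**(c) $(W,\tilde\Phi)$ is an unfolding.** On a small closed collar of $B_1$, we have
$$(\tan\Phi_2,\tan\Phi_3)=p_1v,\qquad v=\Bigl(\frac{p_3b_2}{a_2},\frac{p_2b_3}{a_3}\Bigr).$$
The radial coordinate of $\Psi$ is $p_1|v|$. As $\Psi$ is a diffeomorphism, this coordinate vanishes only on $B_1$, and only to first order. So $v$ has no zeros on the collar.

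The same identity holds with tildes. In polar coordinates, the map
$$\tilde\Psi=\bigl(p_1|\tilde v|,\ \tilde v/|\tilde v|,\ \tilde\Phi_1,\ \tilde\Phi_4,\dots,\tilde\Phi_d\bigr)$$
is therefore a smooth lift of $\tilde\Phi$ to $M$. It is $C^1$-close to $\Psi$ and sends $B_1$ into $\partial M$. The other two collars are treated in the same way. Outside the collars, $\tilde\Phi$ stays away from $Z$, and we set $\tilde\Psi=\kappa^{-1}\circ\tilde\Phi$. These definitions agree on overlaps, and (S) shows that $\tilde\Psi$ is a diffeomorphism.

**(d) The field.** Let $\tilde h$ be a polynomial close to $h$ in $C^k(W)$, and define
$$f=\tilde h\,\prod_{i=1}^d|F_i|^2\;V_{\tilde\Phi}.$$
The $i$-th row of $D\tilde\Phi$ is $\operatorname{Im}(\overline{F_i}\nabla F_i)/|F_i|^2$. Each entry of the adjugate is a minor, which uses each row at most once. So all denominators cancel and $f$ is polynomial.

Lemma A.3 applies to $f$. As the approximations improve, $|F_i|\to1$ and $f\to hV_\Phi=g$ in $C^k(Q)$. This proves Theorem 3.1. ∎

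## B Proof of Theorem 3.6

Write $U_t=U(f,\cdot,t)$. After a cutoff away from $\operatorname{supp}\mu$, we may assume that $f$ has compact support.

**(a) Reduction.** Suppose some $z\in Q$ satisfies $\mu(B(z,2\delta))=o(\delta^d)$. A trajectory starting in $\mathcal C_\delta$ spends time at least $c\delta$ in this ball during $[0,A\delta^{1-d}]$. The expected time spent there is $o(\delta)$, so Markov's inequality proves the claim. This covers singular measures and measures with $\mu(Q)=0$.

The Lebesgue decomposition of $\mu$ is invariant, so an ergodic $\mu$ is either singular or absolutely continuous. We may therefore assume that $\mu$ is absolutely continuous, $\mu(Q)>0$, and some exponent is positive. By ergodicity, almost no point is then fixed or periodic.

We use the following facts from Pesin theory [Pes77, LS82, LY85], applied to $U_1$ on a large torus.

- Through almost every $x$ passes an immersed $C^1$ unstable manifold, tangent to the unstable Oseledets space $E^u(x)$.
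- It contains a local disc around $x$, depending measurably on $x$, on which $|U_{-t}y-U_{-t}x|\le C(x)e^{-\lambda t}|y-x|$ for $t\ge0$. Here $\lambda>0$ and $C(x)$ is measurable.
- As $\mu$ is absolutely continuous, there is a measurable partition subordinate to the unstable manifolds whose conditional measures are absolutely continuous with respect to leaf volume.

Moreover, $f(x)\notin E^u(x)$ almost everywhere. Indeed, $DU_{-t}(x)f(x)=f(U_{-t}x)$ does not tend to zero, by recurrence.

**(b) Shifts along unstable manifolds.** Let $q=\dim E^u$. Some coordinate projection $\Pi\colon\mathbb R^d\to\mathbb R^q$ is injective on $E^u(x)$ for a set of $x\in\operatorname{int}Q$ of positive measure. Near such an $x$, the unstable disc is a graph over $\mathbb R^q$. For small $|h|$, let $\sigma_hx$ be the point of this graph above $\Pi x+he_1$. Put $e(x)=\partial_h\sigma_hx|_{h=0}\in E^u(x)\setminus\{0\}$.

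By the theorems of Lusin and Egorov, there is a compact set $G\subset\operatorname{int}Q$ of positive measure on which $e$ is continuous and, uniformly as $h\to0$,
$$\sigma_hx=x+h\,e(x)+o(h),\qquad|U_{-t}\sigma_hx-U_{-t}x|\le Ce^{-\lambda t}|h|\quad(t\ge0).\tag{3}$$

Let $\mu_0=\mu|_G$, and let $\Delta_h$ be the variation measure of $(\sigma_h)_*\mu_0-\mu_0$. Its total mass tends to zero as $h\to0$. To see this, restrict a conditional measure to $G$. Write it as a countable sum of absolutely continuous measures, each carried by a compact subset of a graph chart. On each of these, $\sigma_h$ is a translation in the chart for small $h$. Continuity of translation in $L^1$ and dominated convergence give the assertion.

**(c) A typical point.** Suppose that $\mu(\mathcal C_\delta)$ stays bounded below along a sequence $\delta\to0$. For $s\in\mathbb Q$ and $R\in\mathbb N$, Fubini's theorem gives
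$$\int\delta^{-d}\Delta_{s\delta}(B(z,R\delta))\,dz\to0.$$
Along a diagonal subsequence, Lebesgue-almost every $z$ therefore satisfies
$$\Delta_{s\delta}(B(z,R\delta))=o(\delta^d)\qquad\text{for all }s\in\mathbb Q,\ R\in\mathbb N.\tag{4}$$

Choose such a $z\in G$ that is not periodic, has $f(z)$ and $e(z)$ linearly independent, and is a Lebesgue point of the densities of $\mu$ and $\mu_0$ with the same positive value. Use affine coordinates $y$ centered at $z$ in which $f(z)=e_1$ and $e(z)=e_2$. Let $a_0>0$ be the density at $z$ in these coordinates. Put $\epsilon=N\delta$, where $N$ is a fixed integer so large that the original $\delta$-balls have diameter at most $\epsilon/10$.

Fix integers $K\ge2$ and $b\ge1$, and put $J=bK$. Define
$$D=\{0\}\times(0,K\epsilon)\times(0,\epsilon)^{d-2},\qquad\Lambda=\bigcup_{0<t<\epsilon}U_tD.$$
Let $\nu$ be the flux measure on the transversal $D$, so that $\mu|_\Lambda$ is the image of $\nu\otimes dt$. It is invariant under the backward return map $P$ of $D$. The expected number of crossings of a Borel set $D'\subseteq D$ during a time interval of length $T$ is $T\nu(D')$. The Lebesgue point property gives
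$$\sup_{D'\subseteq D}\bigl|\nu(D')-a_0\operatorname{vol}_{d-1}(D')\bigr|=o(\epsilon^{d-1}).\tag{5}$$
Give $y\in D$ the label $X_0(y)=y_2/\epsilon$, and set $X_j=X_0\circ P^j$.

**(d) Independence.** We claim that, under normalized $\nu$, the vector $(X_0,\dots,X_{J-1})$ converges in law to independent uniform variables on $(0,K)$.

Extend the $X_j$ to $\Lambda$ by making them constant on its flow segments. Take $\varphi\in C_c(0,K)$, a rational $s$ with $\varphi(\cdot+s)\in C_c(0,K)$, and $\psi\in C([0,K]^{J-1})$. Put
$$H_s=\mathbf 1_\Lambda\,\varphi(X_0+s)\,\psi(X_1,\dots,X_{J-1}),\qquad\sigma=\sigma_{s\epsilon}.$$
We first show that
$$\int|H_0\circ\sigma-H_s|\,d\mu_0=o(\epsilon^d).\tag{6}$$

Only points within $O(\epsilon)$ of $z$ contribute, and there $\sigma x=x+s\epsilon e_2+o(\epsilon)$ by (3). The rescaled set $\Lambda/\epsilon$ converges to a rectangular box. Hence, outside a set of measure $o(\epsilon^d)$, either both terms in (6) vanish, or
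$$x,\sigma x\in\Lambda\qquad\text{and}\qquad X_0(\sigma x)=X_0(x)+s+o(1).$$

Consider the second case. As $z$ is not periodic, all past crossings of $D$ except the latest occur before time $-t_\delta$, where $t_\delta\to\infty$. At such times the two trajectories are $o(\epsilon)$ apart, by (3).

Let $\zeta=\zeta(\delta)$ tend to zero sufficiently slowly. By transversality, a crossing by one trajectory at distance at least $\zeta\epsilon$ from the edge of $D$ is accompanied by a crossing by the other, within $o(\epsilon)$ in both time and position. Let $\Lambda'\subset\Lambda$ consist of the points for which one of the latest $J$ crossings is within $\zeta\epsilon$ of the edge. If $x,\sigma x\notin\Lambda'$, their latest $J$ crossings match in order, so $X_j(\sigma x)=X_j(x)+o(1)$ for $1\le j<J$.

Invariance of $\nu$ and (5) give $\mu(\Lambda')=o(\epsilon^d)$. Then (4) gives $\mu_0(\sigma^{-1}\Lambda')=o(\epsilon^d)$. This proves (6).

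Combining (4), (6) and $(\mu-\mu_0)(\Lambda)=o(\epsilon^d)$ yields $\int(H_s-H_0)\,d\mu=o(\epsilon^d)$. Every limit law therefore satisfies
$$\mathbf E\bigl[\varphi(X_0+s)\psi(X_1,\dots,X_{J-1})\bigr]=\mathbf E\bigl[\varphi(X_0)\psi(X_1,\dots,X_{J-1})\bigr].$$
Its marginals are uniform by (5). A locally translation invariant finite signed measure on $(0,K)$ is a multiple of Lebesgue measure. Hence $X_0$ is independent of the other labels in the limit, and stationarity proves the claim.

**(e) Coupon collecting.** For small $\delta$, a trajectory starting in $\mathcal C_\delta$ passes within $\epsilon/10$ of each point
$$\epsilon\,(0,\ i-\tfrac12,\ \tfrac12,\dots,\tfrac12),\qquad i=1,\dots,K.$$
During $[-1,A\delta^{1-d}+1]$, it therefore crosses $D$ with a label in each interval $(i-1,i)$. By (5), the expected number of crossings in this window tends to $aK$. Here $a=a_0AN^{d-1}$ does not depend on $K$ or $b$.

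More than $J$ crossings occur with probability at most $a/b+o(1)$. If at most $J$ crossings collect all intervals, the last one lies in the set $D'$ where $X_0,\dots,X_{J-1}$ meet all $K$ intervals. By (d), the expected number of crossings of $D'$ tends to $aKp_{K,b}$, where $p_{K,b}$ is the probability that $bK$ independent uniform labels meet all intervals.

The number of intervals missed by such labels has mean $K(1-1/K)^{bK}\ge4^{-b}K$. Changing one label changes this number by at most one. The bounded differences inequality gives $p_{K,b}\le\exp(-2\cdot16^{-b}K/b)$. Along our subsequence, it follows that
$$\limsup\mu(\mathcal C_\delta)\le\frac ab+aK\exp\bigl(-2\cdot16^{-b}K/b\bigr).$$
Letting $K\to\infty$ and then $b\to\infty$ gives a contradiction. ∎

## C Proofs for Section 4

### C.1 Lower Bound – Probabilistic

The following lemma localizes the change of speed used in [SS24, Section 3.3]. Such a change leaves the shape of every trajectory, and hence its tube, intact.

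**Lemma C.1.** *Let $f\in\frac12\mathcal F$ satisfy $|f|\ge c_0$ on $Q$. Let $\mathcal G(f)$ consist of the fields $qf\in\mathcal F$, where $q$ is a scalar function with $\frac12\le q\le2$. Suppose that observation $i$ is taken at time $t_i$ on the trajectory starting at $x_i$, and that at most $N$ indices satisfy $x_i\in Q$ or $U(f,x_i,t_i)\in Q$.*

*If $N\ge C$, the minimax squared $L^p$ risk over $\mathcal G(f)$ is at least $cr_{N,p}^{2\beta}$. At some $z\in Q$, the minimax squared pointwise risk is at least $cr_{N,1}^{2\beta}$. The constants depend only on $\mathcal F$ and $c_0$.*

*Proof.* Take $J\asymp r^{-d}$ disjoint balls $B(z_j,r)\subset Q$. Let $\chi$ be a smooth cutoff supported in $B(0,1)$ and equal to $1$ on $B(0,\frac12)$. For a small constant $a>0$ and $S\subseteq\{1,\dots,J\}$, define
$$\tau_S(x)=ar^\beta\sum_{j\in S}\frac{f(z_j)\cdot(x-z_j)}{|f(z_j)|}\,\chi\Bigl(\frac{x-z_j}r\Bigr),\qquad f_S=\frac f{1+f\cdot\nabla\tau_S}.$$
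We have $\|\nabla\tau_S\|_{C^\beta}\le Ca$, and $C^\beta$ is a Banach algebra. So $f_S\in\mathcal G(f)$ for small $a$. For small $r$, we also have $|f_S-f_{S'}|\ge cr^\beta$ on $B(z_j,r/2)$ whenever $j\in S\triangle S'$.

With $u=U(f,x,\cdot)$, differentiation shows that
$$U(f_S,x,t)=u(s),\qquad\text{where}\quad t=s+\tau_S(u(s))-\tau_S(x).$$
Thus $|s-t|\le Cr^{\beta+1}$ always, and $s=t$ if $\tau_S(x)=\tau_S(u(t))=0$. Let $N_j$ count the indices for which $x_i$ or $U(f,x_i,t_i)$ lies in $B(z_j,r)$. Then
$$\mathrm{KL}(\mathbf P_S,\mathbf P_\emptyset)\le Cr^{2\beta+2}\sum_{j\in S}N_j,\qquad\sum_jN_j\le2N.$$

Take $r=c_1r_{N,p}$ with $c_1$ small. We apply the standard reductions [Tsy09, Theorems 2.2 and 2.5, Lemma 2.9].

- **Pointwise.** Use $p=1$. Some $j$ has $N_j\le2N/J$. The hypotheses $\emptyset$ and $\{j\}$ then have divergence at most $CNr^\gamma\le\frac12$ and differ by at least $cr^\beta$ at $z_j$.
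- **Finite $p$.** The Varshamov–Gilbert bound gives at least $2^{J/8}$ hypotheses with mutual $L^1$-distance at least $cr^\beta$. Their divergences from $\mathbf P_\emptyset$ are at most $Cc_1^\gamma J$.
- **$p=\infty$.** The $J$ singletons have mutual distance at least $cr^\beta$. Their average divergence is at most $Cc_1^\gamma\log N$, a small multiple of $\log J$. ∎

### C.2 Proof of Theorem 4.1

**(a) Lower bound.** Theorem 3.1 and Remark 3.2 provide $f_0\in\frac12\mathcal F$, constant and nonzero on $Q$, and a point $x$ with a superdense trajectory. Every $f\in\mathcal G(f_0)$ satisfies $T_\delta(f,x)\le2T_\delta(f_0,x)$. So $\mathcal G(f_0)\times\{x\}\subseteq\Theta^*(A)$ for large $A$. Apply Lemma C.1 with $N=n$.

**(b) Estimating the trajectory.** Put $r=r_{n,p}$, $T=Ar^{1-d}$ and $t_i=iT/n$. Write $\|\cdot\|_{p,T}$ for the norm of $L^p([0,T],dt/T)$.

Split $[0,T]$ into $\lceil T/r\rceil$ equal intervals. Each contains order $nr^d\to\infty$ equidistant observations. On each interval $I$, fit a polynomial $\hat u$ of degree $\ell+1$ by least squares. The rescaled Gram matrices converge to a positive definite matrix, and $\dot u=f\circ u$ is uniformly bounded in $C^\beta$. Thus the error $\xi=|\hat u-u|+|\hat u'-\dot u|$ satisfies
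$$\sup_I\xi\le Cr^\beta+C(nr^{d+2})^{-1/2}|G_I|,$$
where $G_I$ is a standard normal vector of fixed dimension. Gaussian moment bounds, together with $\mathbf E\max_I|G_I|^2\le C\log n$ when $p=\infty$, give
$$\mathbf E\|\xi\|_{p,T}^2\le Cr^{2\beta}.\tag{7}$$

Enumerate a countable subset of $\mathcal F$ that is dense for locally uniform convergence. Let $\hat f$ be its first element that minimizes $\|g\circ\hat u-\hat u'\|_{p,T}$ over $g\in\mathcal F$ up to an error $r^\beta$. All elements of $\mathcal F$ are uniformly Lipschitz, so $w=\hat f-f$ satisfies
$$\|w\circ u\|_{p,T}\le C\|\xi\|_{p,T}+r^\beta.\tag{8}$$

**(c) From the trajectory to the cube.** The trajectory has bounded speed and passes within $r$ of every $z\in Q$. It therefore spends at least a fraction $cr^d$ of $[0,T]$ in $B(z,2r)$.

Split $Q$ into equal cubes $Q_i$ with side length between $Kr$ and $2Kr$, where $K$ is a large constant. On the $2r$-neighborhood of $Q_i$, the function $w$ is within $C(Kr)^\beta$ of a Taylor polynomial $P_i$ of degree $\ell$. Let $z_i$ maximize $|P_i|$ on $Q_i$. Equivalence of norms on polynomials gives $|DP_i|\le C(Kr)^{-1}|P_i(z_i)|$ on this neighborhood. For large $K$, we obtain $|P_i|\ge\frac12|P_i(z_i)|$ on $B(z_i,2r)$, and hence
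$$\sup_{Q_i}|w|\le2\inf_{B(z_i,2r)}|w|+Cr^\beta.$$
The balls have bounded overlap. Summing, or taking the maximum if $p=\infty$, gives $\|w\|_p\le C\|w\circ u\|_{p,T}+Cr^\beta$. Together with (7) and (8), this proves the upper bound. ∎

### C.3 Proof of Theorem 4.3

**(a) Construction.** Here the field may depend on $\delta$. Repeated use of (2) embeds $\mathbb T^{d-1}\times[0,4]$ in $\mathbb R^d$. Dilate and translate so that $Q'=[-1,2]^d$ lies in the image of $\mathbb T^{d-1}\times(1,2)$. In the coordinates $(\theta,s)$, consider
$$\dot\theta=\omega^{(d-1)},\qquad\dot s=a\,\delta^{d-1}\chi(s).$$
Here $\chi\ge0$ is smooth, equals $1$ on $[0,3]$ and vanishes at $4$. This field has the form $V_0+a\delta^{d-1}V_1$ with fixed $V_0,V_1$. Extend both to fields in $C_c^\infty$ and multiply by a fixed small constant. We obtain $f\in\frac12\mathcal F$ with $|f|\ge c_0$ on $Q$, uniformly in $\delta$.

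Start at a point $x$ with $s=0$, and fix a small $c_1>0$. By Lemma A.1(ii), the angle becomes $c_1\delta$-dense in every time interval of length $C(c_1\delta)^{2-d}$. If $a$ is small enough, $s$ changes by at most $c_1\delta$ during such an interval.

The trajectory therefore passes within $\delta$ of every point of $Q'$ before reaching $s=3$, which happens at a time $T_0\le C\delta^{1-d}$. Both endpoints of this arc are at distance at least $c$ from $Q'$. So, for small $\delta$, its tube covers $Q'$. The trajectory never returns to $Q'$ after $T_0$.

**(b) The two terms.** If $T\ge2T_0$, then $\mathcal G(f)\times\{x\}\subseteq\Theta^1(\delta,T)$. We have $x\notin Q$, and by CoverTime at most $CN$ of the states $U(f,x,t_i)$ lie in $Q$. Lemma C.1 gives the term $r_{N,p}^{2\beta}$.

The arc over $[0,T_0]$ is a union of $\lceil\delta^{1-d}\rceil$ curves of bounded length. Lemma 3.4 provides $w$ with $f+w\in\mathcal F$ and $\|w\|_1\ge c\delta^\beta$, such that $f+w$ and $f$ have the same trajectory from $x$. The two observation laws coincide, which gives the term $\delta^{2\beta}$.

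**(c) Pointwise error.** Each argument in (b) also gives a pointwise bound at some $z\in Q$. Translate the corresponding hypotheses and their initial condition by $x_0-z$. Their tubes still cover $Q$, because $Q\subseteq Q'+x_0-z$. ∎
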